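# A Dennis–Moré theorem for SSDP with uniformly convex subproblems, without nondegeneracy, strict complementarity or second-order sufficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze a sequential semidefinite programming (SSDP) algorithm that solves one convex subproblem per iteration and needs no second-order correction. Suppose that the data are twice continuously differentiable and that the iterates and penalty parameters are bounded. Suppose also that the Hessian approximations are bounded, uniformly positive definite, and satisfy a weak Dennis–Moré condition. We prove that the algorithm either stops at a KKT point, or eventually takes unit steps and converges Q-superlinearly to one. No nondegeneracy, strict complementarity, second-order condition or error bound is assumed at that point, and the multipliers need not converge. When the limiting multipliers are strictly complementary, the weak Dennis–Moré condition is also necessary for this conclusion.

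**Keywords:** Nonlinear semidefinite programming; Sequential semidefinite programming; Dennis–Moré condition; Degenerate problems; Superlinear convergence

## 1 Introduction

This paper concerns the nonlinear semidefinite program (NLSDP)

$$
\min\ f(x)\quad\text{s.t.}\quad \mathcal A(x)\preceq0, \tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R$ and $\mathcal A$ maps $\mathbb R^n$ into the space $\mathbb S^m$ of symmetric matrices of order $m$. Its Lagrangian is $L(x,\Lambda)=f(x)+\operatorname{Tr}(\Lambda\mathcal A(x))$.

Such problems occur in control and structural design, and SSDP methods are a standard way to solve them [1–5]. At an iterate $x^k$, these methods obtain a direction $d^k$ and a multiplier $\Lambda_k$ from a quadratic semidefinite program with Hessian $H_k$. Li and Zhang [1, Theorem 5.1] prove superlinear convergence for a line search method of this kind. They work with $C^2$ data, the Mangasarian–Fromovitz constraint qualification (MFCQ), bounded penalty parameters, and bounded, uniformly positive definite matrices $H_k$ satisfying the Dennis–Moré condition [6]

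$$
\|(W_k-H_k)d^k\|=o(\|d^k\|),\qquad W_k=\nabla^2_{xx}L(x^k,\Lambda_k). \tag{1.2}
$$

In addition, they assume that

1. the iterates converge to a KKT point $x^*$;
2. constraint nondegeneracy holds at $x^*$;
3. the strong second-order sufficient condition holds at $x^*$;
4. strict complementarity holds at $x^*$.

Other work weakens the last three conditions. Wang, Zhang and Zhang [7] dispense with strict complementarity. Mohammadi, Mordukhovich and Sarabi [8] use the ordinary second-order sufficient condition (SOSC) with a unique and stable multiplier. The stabilized method of Yamakawa [9] and the globalized Gauss–Newton method of Bao, Ding, Feng and Li [10] require SOSC and the strict Robinson constraint qualification. Feng, Ding and Li [11] weaken either condition 2 or condition 3 while keeping the other.

For polyhedral constraints, the Dennis–Moré theory of Boggs, Tolle and Wang [12] has been extended to nonunique multipliers by Fernández, Izmailov and Solodov [13] and by Sarabi [14]. These extensions assume primal-dual convergence together with SOSC or noncriticality of the multiplier. Lee and Wright [15] show that the Dennis–Moré condition can fail to give superlinear convergence at degenerate solutions, in a setting where the matrices are not uniformly positive definite.

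We show that **all four conditions can be removed** once the step size rule is changed. Theorem 5.1 assumes $C^2$ data, bounded iterates and penalty parameters, the same bounds on $H_k$ as in [1], and a condition weaker than (1.2). It gives convergence of the whole sequence, unit steps, and a Q-superlinear rate. No growth condition, error bound or Łojasiewicz inequality takes the place of the removed assumptions, and the multipliers may oscillate forever. To our knowledge, this is new even for diagonal $\mathcal A$, that is, for ordinary SQP. Theorem 5.2 gives a converse under strict complementarity.

The usual perturbed Newton argument is unavailable here, because a single step can satisfy $H_kd^k=W_kd^k$ and make no progress (Example 6.2). We show instead that, along unit steps, the Lagrangian *increases* by at least a fixed multiple of the squared step length, up to a small error. A Sard-type estimate then shows that its nearly critical values are too sparse for a slow increase. This estimate follows Yomdin's method [16, 17], in which the data are replaced by Taylor polynomials and derivatives are integrated along short semialgebraic curves. The data themselves need not be semialgebraic.

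As in [1], the Dennis–Moré condition is a hypothesis on the choice of $H_k$. It cannot always be met, since convex conic subproblems can force slow convergence even on regular problems [18]. Our theorem therefore does not contain the results for exact Hessians cited above.

Section 2 introduces the subproblem and proves the Sard-type estimate. The algorithm is stated in Sect. 3. Sections 4 and 5 treat global and superlinear convergence, Sect. 6 gives examples, and Sect. 7 concludes.

## 2 Preliminaries

We use the inner product $\langle U,V\rangle=\operatorname{Tr}(UV)$ and its norm on $\mathbb S^m$. The identity matrix of order $m$ is $E_m$, the largest eigenvalue of $U$ is $\lambda_1(U)$, and $t_+=\max\{t,0\}$. The derivative of $\mathcal A$ is $D\mathcal A(x)$, with adjoint $D\mathcal A(x)^*$. The constraint violation and the penalty function are

$$
P(x)=\lambda_1(\mathcal A(x))_+,\qquad \theta_\alpha(x)=f(x)+\alpha P(x).
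$$

**Definition 2.1** A pair $(\Lambda,Z)$ is *complementary* if $\Lambda\succeq0$, $Z\preceq0$ and $\langle\Lambda,Z\rangle=0$. A point $x$ is a *KKT point* with multiplier $\Lambda$ if $(\Lambda,\mathcal A(x))$ is complementary and $\nabla_xL(x,\Lambda)=0$. A feasible point $x$ satisfies *MFCQ* if $\mathcal A(x)+D\mathcal A(x)d\prec0$ for some $d$. A point $x$ is an *infeasible stationary point* if $\lambda_1(\mathcal A(x)+D\mathcal A(x)d)\ge P(x)>0$ for all $d$.

Directions are computed from a standard penalized subproblem (compare [4]), which is always consistent:

$$
\begin{aligned}
\mathrm{QSDP}(x,H,\alpha)\qquad \min_{d,z}\quad&\nabla f(x)^Td+\tfrac12d^THd+\alpha z\\
\text{s.t.}\quad&\mathcal A(x)+D\mathcal A(x)d\preceq zE_m,\quad z\ge0.
\end{aligned}
$$

Our first two assumptions also appear in [1].

**B 1** The functions $f$ and $\mathcal A$ are of class $C^2$.

**B 2** The matrices $H_k\in\mathbb S^n$ satisfy $aE_n\preceq H_k\preceq\bar aE_n$ for constants $\bar a\ge a>0$.

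**Lemma 2.1** *Let B1 hold, $H\succeq aE_n$ and $\alpha>0$. Then $\mathrm{QSDP}(x,H,\alpha)$ has a unique solution $(d,z)$. With $Z=\mathcal A(x)+D\mathcal A(x)d$, we have $z=\lambda_1(Z)_+$, and there is a multiplier $\Lambda\succeq0$ such that*

$$
\nabla_xL(x,\Lambda)+Hd=0,\quad \operatorname{Tr}\Lambda\le\alpha,\quad(\alpha-\operatorname{Tr}\Lambda)z=0,\quad\langle\Lambda,Z\rangle=\alpha z. \tag{2.1}
$$

*Moreover,*

$$
\Delta:=\alpha(P(x)-z)-\nabla f(x)^Td=\bigl[\alpha P(x)-\langle\Lambda,\mathcal A(x)\rangle\bigr]+d^THd, \tag{2.2}
$$

*and the bracket is nonnegative. In particular, $\Delta\ge a\|d\|^2$.*

*Proof* Minimizing over $z$ gives $z=\lambda_1(Z)_+$ and leaves a strongly convex function of $d$. Slater's condition holds, and the KKT conditions give (2.1). By (2.1),

$$
-\nabla f(x)^Td=\langle\Lambda,Z-\mathcal A(x)\rangle+d^THd=\alpha z-\langle\Lambda,\mathcal A(x)\rangle+d^THd,
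$$

which is (2.2). Finally, $\langle\Lambda,\mathcal A(x)\rangle\le P(x)\operatorname{Tr}\Lambda\le\alpha P(x)$. □

A *semialgebraic family* is the collection of fibers $S_p=\{w:(p,w)\in S\}$ of a single semialgebraic set $S$. We use the following facts, together with the Tarski–Seidenberg theorem.

**Lemma 2.2** ([17, Chap. 4], [19, Chaps. 2 and 9])

(i) *The number of connected components of the members of a semialgebraic family is uniformly bounded.*

(ii) *If all members lie in a fixed ball, then any two points in the same component of a member can be joined within that member by a continuous, piecewise $C^1$ curve of uniformly bounded length.*

(iii) *If a nonnegative semialgebraic function $\varphi(\varepsilon)$ tends to $0$ as $\varepsilon\downarrow0$, then $\varphi(\varepsilon)\le\varepsilon^\kappa$ for some $\kappa\in(0,1]$ and all small $\varepsilon>0$.*

In the next two lemmas, $\tilde f:\mathbb R^n\to\mathbb R$ and $\tilde{\mathcal A}:\mathbb R^n\to\mathbb S^m$ are polynomials of degree at most two, and $\tilde L(y,\Lambda)=\tilde f(y)+\langle\Lambda,\tilde{\mathcal A}(y)\rangle$.

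**Lemma 2.3** *For every $R\ge1$ there are $\bar\eta>0$ and an integer $N$, depending only on $n,m,R$, with the following property. Take any $\tilde f$, $\tilde{\mathcal A}$, $\bar x\in\mathbb R^n$, $c\in\mathbb R$ and $\nu>0$. Let $T$ be the set of all $s>0$ for which some $y$ and some complementary pair $(\Lambda,Z)$ satisfy*

$$
\begin{gathered}
|\tilde L(y,\Lambda)-c|=s,\qquad\|\Lambda\|\le R,\qquad\|\tilde{\mathcal A}(y)-Z\|\le Rs,\\
\|y-\bar x\|\le\nu\sqrt s,\qquad\|\nabla_x\tilde L(y,\Lambda)\|\le\bar\eta\sqrt s/\nu .
\end{gathered} \tag{2.3}
$$

*Then $T$ is covered by $N$ intervals of the form $[u,2u]$ with $u>0$.*

*Proof* *Step A.* Given $\bar\Lambda\in\mathbb S^m$ and positive numbers $\rho_1,\dots,\rho_4$, consider all $(y,\Lambda,Z)$ with $(\Lambda,Z)$ complementary and

$$
\|y-\bar x\|\le\rho_1,\quad\|\Lambda-\bar\Lambda\|\le\rho_2,\quad\|\tilde{\mathcal A}(y)-Z\|\le\rho_3,\quad\|\nabla_x\tilde L(y,\Lambda)\|\le\rho_4. \tag{2.4}
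$$

In the coordinates

$$
\bigl((y-\bar x)/\rho_1,\ (\Lambda-\bar\Lambda)/\rho_2,\ (\tilde{\mathcal A}(y)-Z)/\rho_3\bigr),
$$

these sets lie in a fixed ball. They form a semialgebraic family whose parameters are $\bar x$, $\bar\Lambda$, the $\rho_i$, and the coefficients of $\tilde f$ and $\tilde{\mathcal A}$. Let $K=K(n,m)\ge1$ bound both the number of components and the lengths in Lemma 2.2.

Take a connecting curve, and let $t$ be an interior point of one of its $C^1$ pieces. The function $t'\mapsto\langle\Lambda(t'),Z(t)\rangle$ is nonpositive and vanishes at $t'=t$. Hence $\langle\dot\Lambda(t),Z(t)\rangle=0$, and

$$
\frac{d}{dt}\tilde L(y,\Lambda)=\nabla_x\tilde L(y,\Lambda)^T\dot y+\langle\dot\Lambda,\tilde{\mathcal A}(y)-Z\rangle .
$$

Integration shows that $\tilde L$ varies by at most $K(\rho_1\rho_4+\rho_2\rho_3)$ on each component. Its values on the set (2.4) therefore have Lebesgue measure at most

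$$
K^2(\rho_1\rho_4+\rho_2\rho_3). \tag{2.5}
$$

The same bound holds for the values of $|\tilde L-c|$.

*Step B.* Put $\bar\eta=1/(8K^2)$ and $\rho_2=1/(8K^2R)$. Cover $\{\|\Lambda\|\le R\}$ by finitely many closed balls of radius $\rho_2$. Let $T_i$ be defined like $T$, with $\Lambda$ restricted to the $i$th ball. By Lemma 2.2(i), the total number of components of the sets $T_i$ is at most some $N=N(n,m,R)$.

For $v>0$, apply (2.5) with $\rho_1=\nu\sqrt v$, $\rho_3=Rv$ and $\rho_4=\bar\eta\sqrt v/\nu$. It shows that $T_i\cap(0,v]$ has measure at most $v/4$. If $u<v$ belong to one component of $T_i$, then $[u,v]\subset T_i$, so $v\le4u/3$. Thus every component has a positive infimum $u$ and is contained in $[u,2u]$. □

The fact that $N$ does not depend on $\nu$ will be essential in Sect. 5.

**Lemma 2.4** *Fix $\tilde f$, $\tilde{\mathcal A}$, $\bar x$ and $R\ge1$. There are $\kappa\in(0,1]$ and $\varepsilon_0\in(0,1)$ with the following property. If $0<\delta\le\varepsilon\le\varepsilon_0$, the pair $(\Lambda,Z)$ is complementary, and*

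$$
\|\Lambda\|\le R,\quad\|y-\bar x\|\le R\delta,\quad\|\tilde{\mathcal A}(y)-Z\|\le R\delta^2,\quad\|\nabla_x\tilde L(y,\Lambda)\|\le\varepsilon\delta, \tag{2.6}
$$

*then $|\tilde L(y,\Lambda)-\tilde f(\bar x)|\le\varepsilon^\kappa\delta^2$.*

*Proof* Let $\varphi(\varepsilon)$ be the supremum of $\min\{1,|\tilde L(y,\Lambda)-\tilde f(\bar x)|/\delta^2\}$ over all $\delta\in(0,\varepsilon]$, $y$ and complementary $(\Lambda,Z)$ satisfying (2.6), with $\sup\emptyset=0$. This function is semialgebraic. By Lemma 2.2(iii), it suffices to show that $\varphi(\varepsilon)\to0$ as $\varepsilon\downarrow0$.

Otherwise there are $\gamma\in(0,1)$ and such data $(\delta_j,y^j,\Lambda_j,Z_j)$, with $\varepsilon_j\to0$, for which

$$
s_j:=|\tilde L(y^j,\Lambda_j)-\tilde f(\bar x)|\ge\gamma\delta_j^2 .
$$

Apply Lemma 2.3 with $R/\gamma$ in place of $R$, $c=\tilde f(\bar x)$ and $\nu=R/\sqrt\gamma$. Conditions (2.3) hold for large $j$, so these $s_j$ are bounded away from zero. But complementarity gives $s_j\le|\tilde f(y^j)-\tilde f(\bar x)|+R^2\delta_j^2\to0$, a contradiction. □

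## 3 The algorithm

The algorithm maintains a budget $b$, which is the distance it may still travel without testing the penalty function. The variable $\tau$ is the size of the next budget.

**Algorithm B**

- **Step 0.** Choose $x^0\in\mathbb R^n$, $H_0\succ0$, $\alpha_0>0$ and $\sigma,\beta,\tau\in(0,1)$. Set $b:=0$ and $k:=0$.
- **Step 1.** (Direction) Solve $\mathrm{QSDP}(x^k,H_k,\alpha_k)$ for $(d^k,z_k)$ and a multiplier $\Lambda_k$. Define $\Delta_k$ by (2.2). If $d^k=0$ and $z_k=0$, stop.
- **Step 2.** (Refill) If $b<\|d^k\|\le\tau^2$, set $b:=\tau$ and then $\tau:=\tau/2$.
- **Step 3.** (Step size) If $\|d^k\|\le b$, take a *free step*: set $t_k:=1$ and $b:=b-\|d^k\|$. Otherwise let $t_k$ be the largest $t\in\{1,\sigma,\sigma^2,\dots\}$ with
$$
\theta_{\alpha_k}(x^k+td^k)\le\theta_{\alpha_k}(x^k)-\beta t\Delta_k. \tag{3.1}
$$
- **Step 4.** (Penalty) Set $\alpha_{k+1}:=2\alpha_k$ if $z_k>0$ and $\Delta_k\le1$, and $\alpha_{k+1}:=\alpha_k$ otherwise.
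- **Step 5.** Set $x^{k+1}:=x^k+t_kd^k$, choose $H_{k+1}\succ0$, increase $k$ by one, and go to Step 1.

*Remark* Accepting unit steps without a merit test goes back to the watchdog technique [20] and to nonmonotone stabilization [21]. Here a step of length at most $\tau^2$ receives a budget $\tau$. This margin is needed because our estimates allow the step lengths to grow for a while before they decrease.

**Lemma 3.1** *Let B1–B2 hold.*

(i) *If Algorithm B stops, then $x^k$ is a KKT point.*

(ii) *Step 3 is well defined. If $\alpha_k=\alpha$ and a ball $\mathcal B$ contains $x^k$ and $x^k+d^k$, then $t_k\ge\underline t$, where $\underline t>0$ depends on $\alpha$ and $\mathcal B$ but not on $k$.*

(iii) *The free steps have total length at most $2$.*

*Proof* Part (i) follows from Lemma 2.1. For (ii), Taylor's formula and the convexity and Lipschitz continuity of $\lambda_1(\cdot)_+$ give a constant $M_0=M_0(\alpha,\mathcal B)>0$ such that

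$$
\theta_\alpha(x^k+td^k)\le\theta_\alpha(x^k)-t\Delta_k+M_0t^2\|d^k\|^2,\qquad 0\le t\le1 .
$$

Since $\Delta_k\ge a\|d^k\|^2$, (3.1) holds for $t\le\min\{1,(1-\beta)a/M_0\}$. For (iii), the successive budgets form a geometric sequence with ratio $1/2$ and first term less than $1$. □

## 4 Global convergence

By Lemma 3.1(i), we may assume from now on that Algorithm B does not stop. We add one assumption.

**B 3** The sequence $\{x^k\}$ is bounded.

**Theorem 4.1** *Let B1–B3 hold.*

(i) *If $\{\alpha_k\}$ is bounded, then $\{\Lambda_k\}$ is bounded, $d^k\to0$, and $z_k=0$ for all large $k$. Every accumulation point of $\{(x^k,\Lambda_k)\}$ consists of a KKT point and one of its multipliers.*

(ii) *If $\{\alpha_k\}$ is unbounded, then some accumulation point of $\{x^k\}$ is an infeasible stationary point or a feasible point at which MFCQ fails.*

*Proof* (i) For large $k$, $\alpha_k$ equals a constant $\alpha$. By (2.1) and B2, the sequences $\{\Lambda_k\}$ and $\{d^k\}$ are bounded. Let $\mathcal B$ be a closed ball containing all $x^k$ and $x^k+d^k$.

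The function $\theta_\alpha$ is bounded and Lipschitz on $\mathcal B$, so by Lemma 3.1(iii) its total increase over the free steps is finite. For large $k$, every other step decreases it by at least $\beta\underline t\,a\|d^k\|^2$. Together with Lemma 3.1(iii), this gives $\sum_k\|d^k\|^2<\infty$.

Since $|P(x^k)-z_k|\le\|D\mathcal A(x^k)d^k\|$, we also have $\Delta_k\to0$. Step 4 then forces $z_k=0$ for large $k$. Passing to the limit in (2.1) and in $\mathcal A(x^k)+D\mathcal A(x^k)d^k\preceq0$ proves the last assertion.

(ii) At the iterations where $\alpha_k$ is doubled, $\operatorname{Tr}\Lambda_k=\alpha_k$, and (2.2) gives

$$
a\|d^k\|^2\le1,\qquad0\le P(x^k)-\langle\Lambda_k/\alpha_k,\mathcal A(x^k)\rangle\le1/\alpha_k .
$$

Take a subsequence of these iterations with $(x^k,\Lambda_k/\alpha_k)\to(\bar x,\bar\Lambda)$. Then $\bar\Lambda\succeq0$ and $\operatorname{Tr}\bar\Lambda=1$. Dividing the first equation of (2.1) by $\alpha_k$ gives $D\mathcal A(\bar x)^*\bar\Lambda=0$ in the limit. Thus, for all $d$,

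$$
\lambda_1(\mathcal A(\bar x)+D\mathcal A(\bar x)d)\ge\langle\bar\Lambda,\mathcal A(\bar x)+D\mathcal A(\bar x)d\rangle=P(\bar x).
$$

The two alternatives correspond to $P(\bar x)>0$ and $P(\bar x)=0$. □

## 5 Superlinear convergence

We first bound the length of any run of unit steps. We then deduce that all late steps are unit steps, and finally obtain the rate. Two further assumptions are needed.

**B 4** The sequence $\{\alpha_k\}$ is bounded.

**B 5** (Weak Dennis–Moré condition) There are numbers $\eta_k\in[0,1]$ with $\eta_k\to0$ and matrices $\Gamma_k\in\mathbb S^m$ such that, for all large $k$,

$$
(1-\eta_k)\Lambda_k\preceq\Gamma_k\preceq(1+\eta_k)\Lambda_k,\qquad\|\nabla_xL(x^k+d^k,\Gamma_k)\|\le\eta_k\|d^k\|. \tag{5.1}
$$

The algorithm never computes $\Gamma_k$. Under B1–B4, Theorem 4.1(i) and (2.1) give

$$
\nabla_xL(x^k+d^k,\Lambda_k)=(W_k-H_k)d^k+o(\|d^k\|).
$$

Hence (1.2) implies B5, with $\Gamma_k=\Lambda_k$. The converse fails (Example 6.3).

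Under B1–B5, we consider only indices $k$ so large that $z_k=0$ and (5.1) holds. Write

$$
y^k=x^k+d^k,\qquad\delta_k=\|d^k\|,\qquad Z_k=\mathcal A(x^k)+D\mathcal A(x^k)d^k,\qquad\ell_k=L(y^k,\Gamma_k).
$$

Then $0<\delta_k\to0$. Both $(\Lambda_k,Z_k)$ and $(\Gamma_k,Z_k)$ are complementary, $\{\Gamma_k\}$ is bounded, and $\|\Gamma_k-\Lambda_k\|=O(\eta_k)$. For some constant $M$,

$$
\|\mathcal A(y^k)-Z_k\|\le M\delta_k^2. \tag{5.2}
$$

Let $\omega$ be the modulus of continuity of $(\nabla^2f,D^2\mathcal A)$ on a closed ball containing all $x^k$ and $y^k$. Then $\omega(t)\to0$ as $t\downarrow0$, and $\omega(ct)\le(c+1)\omega(t)$ for $c>0$. Put

$$
e_k=\delta_k+\eta_k+\omega(\delta_k),
$$

so that $e_k\to0$.

**Lemma 5.1** *Let B1–B5 hold. There is $C\ge1$ such that, for all large $k$ with $t_k=1$,*

$$
\delta_{k+1}\le C\delta_k, \tag{5.3}
$$

$$
\tfrac a2\delta_{k+1}^2-C(e_k+e_{k+1})\delta_k^2\ \le\ \ell_{k+1}-\ell_k\ \le\ C\delta_k^2. \tag{5.4}
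$$

*Proof* We omit the index $k+1$ from $x,d,H,\Lambda,\Gamma,Z$. Thus $x=y^k$. Set $p=f(x)+\nabla f(x)^Td$ and $h=d^THd$. For every $U\in\mathbb S^m$,

$$
L(x,U)+\nabla_xL(x,U)^Td=p+\langle U,Z\rangle .
$$

We take $U=\Gamma_k$, $U=\Lambda$ and $U=\Gamma$ in turn. Using (5.1), (2.1) and complementarity, we obtain

$$
\ell_k-p\le\eta_k\delta_k\delta_{k+1},\qquad L(x,\Lambda)=p+h,\qquad\nabla_xL(x,\Gamma)^Td=p-L(x,\Gamma). \tag{5.5}
$$

By (5.2) and $\langle\Gamma_k,Z_k\rangle=0$,

$$
L(x,\Lambda)-\ell_k=\langle\Lambda-\Gamma_k,\mathcal A(y^k)\rangle=\langle\Lambda,Z_k\rangle+O(\delta_k^2).
$$

Since $\langle\Lambda,Z_k\rangle\le0$, this and (5.5) yield

$$
h+|\langle\Lambda,Z_k\rangle|=\ell_k-p+O(\delta_k^2)\le\eta_k\delta_k\delta_{k+1}+O(\delta_k^2).
$$

As $h\ge a\delta_{k+1}^2$, we obtain (5.3). It also follows that $h$, $\langle\Lambda,Z_k\rangle$ and $p-\ell_k$ are all $O(\delta_k^2)$.

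The matrix inequalities in (5.1) and $Z_k\preceq0$ imply $|\langle\Gamma-\Lambda,Z_k\rangle|\le\eta_{k+1}|\langle\Lambda,Z_k\rangle|$. With (5.2), this gives

$$
L(x,\Gamma)=L(x,\Lambda)+O(\eta_{k+1}\delta_k^2)=p+h+O(\eta_{k+1}\delta_k^2).
$$

Now apply the trapezoidal rule on the segment from $x$ to $y^{k+1}=x+d$. By (5.1), (5.3) and (5.5),

$$
\begin{aligned}
\ell_{k+1}&=L(x,\Gamma)+\tfrac12\bigl(\nabla_xL(x,\Gamma)+\nabla_xL(y^{k+1},\Gamma)\bigr)^Td+O(\omega(\delta_{k+1})\delta_{k+1}^2)\\
&=\tfrac12\bigl(L(x,\Gamma)+p\bigr)+O(e_{k+1}\delta_k^2)\\
&=p+\tfrac12h+O(e_{k+1}\delta_k^2).
\end{aligned}
$$

Subtract $\ell_k$. The lower bound in (5.4) follows from (5.3) and the first relation in (5.5). The upper bound follows because $p-\ell_k$ and $h$ are $O(\delta_k^2)$. □

**Lemma 5.2** *Let B1–B5 hold. There are $C_1$ and $k_1$ such that*

$$
\sum_{j=k}^{l}\delta_j\le C_1\delta_k\qquad\text{whenever } l\ge k\ge k_1\text{ and }t_k=\dots=t_{l-1}=1. \tag{5.6}
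$$

*Proof* *Step A.* Put

$$
R=\max\Bigl\{\sup_k\|\Gamma_k\|,\ 1+\frac{4M}a\Bigr\},\qquad Q=1+\frac{4C}a .
$$

Take $N$ and $\bar\eta$ from Lemma 2.3, and fix an integer $J>32C(4Q)^N/a$. We claim that, for all large $k$,

$$
t_k=\dots=t_{k+J-1}=1\quad\Longrightarrow\quad\min_{1\le j\le J}\delta_{k+j}\le\delta_k/2. \tag{5.7}
$$

Suppose that this fails for infinitely many $k$, and let $k\to\infty$ through these indices. By (5.3),

$$
\delta_k/2<\delta_{k+j}\le C^J\delta_k,\qquad0\le j\le J.
$$

For large $k$, the error term in (5.4) can therefore be absorbed:

$$
\tfrac a4\delta_{k+j}^2\le\ell_{k+j}-\ell_{k+j-1}\le C\delta_{k+j-1}^2,\qquad1\le j\le J.
$$

Consequently, the numbers $s_j=\ell_{k+j}-\ell_k$, $1\le j\le J$, satisfy

$$
s_j\ge\tfrac a4\delta_{k+j}^2,\qquad s_j\ge\tfrac{aj}{16}\delta_k^2,\qquad s_1\le C\delta_k^2,\qquad s_{j+1}\le Qs_j\quad(j<J). \tag{5.8}
$$

Let $\tilde f$ and $\tilde{\mathcal A}$ be the second-order Taylor polynomials of $f$ and $\mathcal A$ at $x^k$. We have $\|y^{k+j}-x^k\|\le(J+1)C^J\delta_k$. At the points $y^{k+j}$, the Taylor errors are thus $o(\delta_k^2)$ for values and $o(\delta_k)$ for first derivatives. By (5.1), (5.2) and (5.8),

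$$
\begin{aligned}
\tilde s_j:=\tilde L(y^{k+j},\Gamma_{k+j})-\ell_k&=(1+o(1))s_j,\\
\|\tilde{\mathcal A}(y^{k+j})-Z_{k+j}\|&\le(4M/a+o(1))\tilde s_j,\\
\|\nabla_x\tilde L(y^{k+j},\Gamma_{k+j})\|&=o\bigl(\sqrt{\tilde s_j}\bigr).
\end{aligned}
$$

Also $\|y^{k+j}-x^k\|\le\nu\sqrt{\tilde s_j}$, where $\nu$ depends on $J$ but not on $k$. For large $k$, Lemma 2.3 with $\bar x=x^k$ and $c=\ell_k$ shows that $\tilde s_1,\dots,\tilde s_J$ lie in $N$ intervals $[u_i,2u_i]$.

For large $k$ we also have $\tilde s_{j+1}\le2Q\tilde s_j$. The intervals $[u_i,4Qu_i]$ therefore cover $[\tilde s_1,\tilde s_J]$. Comparing logarithmic lengths gives $\tilde s_J/\tilde s_1\le(4Q)^N$. However, (5.8) gives $\tilde s_J/\tilde s_1\ge aJ/(32C)$ for large $k$. This contradicts the choice of $J$ and proves (5.7).

*Step B.* Split $\{k,\dots,l\}$ into consecutive blocks, opening a new block at the first index where $\delta_j$ is at most half its value at the start of the current block. By (5.7), each block contains at most $J$ indices. Number the blocks $i=0,1,\dots$. By (5.3), every term in block $i$ is at most $C^J2^{-i}\delta_k$. Hence (5.6) holds with $C_1=2JC^J$. □

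**Lemma 5.3** *Let B1–B5 hold. Then all sufficiently late steps are free. In particular, $t_k=1$ for all large $k$.*

*Proof* Suppose that there are infinitely many refills. Choose one at an iteration $k\ge k_1$ at which the new budget $\bar\tau$ satisfies $C_1\bar\tau\le1$. Since $\delta_k\le\bar\tau^2$, step $k$ is free.

Assume that steps $k,\dots,l-1$ are free and that no further refill has occurred. By Lemma 5.2, $\sum_{j=k}^l\delta_j\le C_1\bar\tau^2\le\bar\tau$. At the start of iteration $l$ we thus have

$$
b=\bar\tau-\sum_{j=k}^{l-1}\delta_j\ge\delta_l .
$$

So there is no refill at iteration $l$, and step $l$ is free. By induction no later refill occurs, a contradiction.

Hence $\tau$ is eventually constant. Since $\delta_k\to0$, eventually $\delta_k\le\tau^2$, and the absence of a refill then means that $\delta_k\le b$. □

We can now prove the main result.

**Theorem 5.1** *Let B1–B5 hold. Then $t_k=1$ for all large $k$, the whole sequence $\{x^k\}$ converges to a KKT point $x^*$ of (1.1), and*

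$$
\|x^{k+1}-x^*\|=o(\|x^k-x^*\|). \tag{5.9}
$$

*If, moreover, the second derivatives of $f$ and $\mathcal A$ are locally Hölder continuous and $\eta_k=O(\|d^k\|^q)$ for some $q>0$, then the Q-order of convergence is greater than one.*

*Proof* By Lemmas 5.2 and 5.3, $t_k=1$ and $\sum_{j\ge k}\delta_j\le C_1\delta_k$ for large $k$. Thus $x^k$ converges to a point $x^*$, which is a KKT point by Theorem 4.1, and

$$
\|x^k-x^*\|\le C_1\delta_k,\qquad\|y^k-x^*\|\le C_1\delta_k. \tag{5.10}
$$

Let $\tilde f$ and $\tilde{\mathcal A}$ now be the second-order Taylor polynomials at $x^*$. By (5.1), (5.2) and (5.10),

$$
\|\tilde{\mathcal A}(y^k)-Z_k\|=O(\delta_k^2),\quad\|\nabla_x\tilde L(y^k,\Gamma_k)\|=O(e_k\delta_k),\quad\tilde L(y^k,\Gamma_k)-\ell_k=O(e_k\delta_k^2).
$$

Apply Lemma 2.4 with $\bar x=x^*$, a sufficiently large $R$, $\delta=\delta_k$, and $\varepsilon$ a sufficiently large fixed multiple of $e_k$. It gives

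$$
\ell_k-f(x^*)=O(e_k^\kappa\delta_k^2).
$$

Insert this estimate for $k$ and $k+1$ into the left inequality of (5.4), and use (5.3). The result is

$$
\delta_{k+1}=O\bigl((e_k+e_{k+1})^{\kappa/2}\delta_k\bigr)=o(\delta_k). \tag{5.11}
$$

By (5.10), $\|x^{k+1}-x^*\|\le C_1\delta_{k+1}=o(\delta_k)$. Since $\delta_k=\|x^{k+1}-x^k\|$, it follows that $\|x^k-x^*\|/\delta_k\to1$. This proves (5.9).

Under the additional hypotheses, (5.3) gives $e_k+e_{k+1}=O(\delta_k^{q'})$ for some $q'>0$. By (5.11), the Q-order is at least $1+\kappa q'/2$. □

**Corollary 5.1** *Let B1–B3 and (1.2) hold. Suppose that no accumulation point of $\{x^k\}$ is an infeasible stationary point, and that every feasible accumulation point satisfies MFCQ. Then $\{x^k\}$ converges Q-superlinearly to a KKT point.*

*Proof* Theorem 4.1(ii) gives B4, and (1.2) then gives B5. □

The hypotheses of [1, Theorem 5.1], imposed on Algorithm B, imply those of Corollary 5.1. We next show that B5 cannot be weakened in the strictly complementary case.

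**Theorem 5.2** *Let B1–B4 hold and let $x^k\to x^*$. Suppose that every accumulation point $\Lambda_*$ of $\{\Lambda_k\}$ satisfies $\operatorname{rank}\Lambda_*+\operatorname{rank}\mathcal A(x^*)=m$. Then B5 holds if and only if $t_k=1$ for all large $k$ and (5.9) holds.*

*Proof* One implication is Theorem 5.1. For the other, unit steps and (5.9) give $y^k-x^*=o(\delta_k)$. By (5.2), which does not use B5, we also have $Z_k-\mathcal A(x^*)=o(\delta_k)$.

Since $\{\Lambda_k\}$ is bounded, it suffices to establish (5.1), with $\eta_k\to0$, along each subsequence on which $\Lambda_k$ converges. Its limit $\Lambda_*$ is a multiplier at $x^*$ by Theorem 4.1.

Let $r=\operatorname{rank}\mathcal A(x^*)$. For large $k$ we have $\operatorname{rank}Z_k\ge r$ and $\operatorname{rank}\Lambda_k\ge m-r$. Since $Z_k\Lambda_k=0$, both are equalities. Hence the range of $\Lambda_k$ is $\ker Z_k$, and the nonzero eigenvalues of both matrices stay away from zero.

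Let $\Pi_k$ be the orthogonal projector onto $\ker Z_k$, and put $\Gamma_k=\Pi_k\Lambda_*\Pi_k$. The pseudoinverses $Z_k^\dagger$ are bounded and $\mathcal A(x^*)\Lambda_*=0$, so

$$
(E_m-\Pi_k)\Lambda_*=Z_k^\dagger(Z_k-\mathcal A(x^*))\Lambda_*=o(\delta_k).
$$

Thus $\Gamma_k-\Lambda_*=o(\delta_k)$, and therefore $\nabla_xL(y^k,\Gamma_k)=o(\delta_k)$. Finally, $\Gamma_k-\Lambda_k=\Pi_k(\Lambda_*-\Lambda_k)\Pi_k$, while $\Lambda_k\succeq c\,\Pi_k$ for a fixed $c>0$. This gives the matrix inequalities in (5.1) with $\eta_k\to0$. □

## 6 Examples

The following examples illustrate the hypotheses. They are analytical, and no numerical tests are reported.

**Example 6.1** (Oscillating multipliers) Let $\phi$ be any $C^2$ function with $\phi'(0)=0$, and take

$$
f(x)=x_3+\phi(x_4),\qquad\mathcal A(x)=\operatorname{diag}(x_1^2+2x_2^2-x_3,\ 2x_1^2+x_2^2-x_3).
$$

For small $\varepsilon>0$, put $\varepsilon_k=\varepsilon^{(3/2)^k}$ and define

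$$
\begin{aligned}
x^k&=(\varepsilon_k,0,-\varepsilon_{k-1}^2,0)^T,&\Lambda_k&=\operatorname{diag}(1,0)&&(k\text{ even}),\\
x^k&=(0,\varepsilon_k,-\varepsilon_{k-1}^2,0)^T,&\Lambda_k&=\operatorname{diag}(0,1)&&(k\text{ odd}).
\end{aligned}
$$

Let $d^k=x^{k+1}-x^k$. For even $k$,

$$
Z_k=\operatorname{diag}(0,-\varepsilon_k^2),\qquad-\nabla_xL(x^k,\Lambda_k)=(-2\varepsilon_k,0,0,0)^T=2d^k+O(\varepsilon_k^{4/3}),
$$

and the odd case is symmetric. Hence there are symmetric matrices $H_k=2E_4+O(\varepsilon_k^{1/3})$ for which (2.1) holds with $z_k=0$ and $\alpha_k=2$. They satisfy $\|(W_k-H_k)d^k\|=4\varepsilon_{k+1}=o(\delta_k)$. If $\varepsilon$ is small enough, all steps are free, so this is a run of Algorithm B satisfying B1–B5.

The multipliers do not converge, nondegeneracy fails at the limit $x^*=0$, and neither limiting multiplier is strictly complementary. For $\phi\equiv0$, the minimizer is not isolated, so SOSC fails as well.

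**Example 6.2** (A second-order correction is not enough) Take

$$
f(x)=x_3,\qquad\mathcal A(x)=\operatorname{diag}(x_1^2-x_3,\ x_1^2+2x_2^2-x_3).
$$

The unique minimizer is $x^*=0$, and MFCQ holds. Put

$$
x=(\varepsilon,0,\varepsilon^2)^T,\quad d=(-\varepsilon,\varepsilon,-2\varepsilon^2)^T,\quad v=(-2\varepsilon,0,0)^T,\quad H=E_3-\frac{dd^T}{d^Td}+\frac{vv^T}{v^Td}.
$$

The matrix $H$ has a positive definite limit as $\varepsilon\downarrow0$. For $\alpha\ge1$, the pair $(d,0)$ solves the subproblem with multiplier $\Lambda=\operatorname{diag}(1,0)$, and $Hd=v=\nabla^2_{xx}L(x,\Lambda)d$. Nevertheless, $\|x+d-x^*\|=\|x-x^*\|$.

Moreover, $\theta_\alpha(u)\ge u_1^2+2u_2^2$ for all $u$. Every correction $\tilde d=o(\|d\|)$ therefore gives

$$
\theta_\alpha(x+d+\tilde d)\ge2\varepsilon^2-o(\varepsilon^2)>\varepsilon^2=\theta_\alpha(x)
$$

for small $\varepsilon$. Thus the one-step argument for accepting unit steps in [1, Lemma 5.2] does not extend to degenerate problems. This is why Algorithm B uses free steps.

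**Example 6.3** (B5 is weaker than (1.2)) Let $f(x)=x$ and $\mathcal A(x)=1-x^2$. Consider an infinite run that satisfies B2 and converges to the local minimizer $x^*=1$. By Theorem 4.1, B4 holds and $\Lambda_k\to1/2$. Hence $W_k\to-1$, and (1.2) is impossible. However, $\Gamma_k=1/(2y^k)$ gives $\nabla_xL(y^k,\Gamma_k)=0$ and $\Gamma_k/\Lambda_k\to1$. So B5 holds for every such run.

**Example 6.4** (Uniform positive definiteness cannot be dropped) Let $f(x)=x^4$, $\mathcal A\equiv-1$, $x^0>0$ and $H_k=f''(x^k)$. These matrices are positive and bounded, and (1.2) holds exactly. But $x^{k+1}\ge2x^k/3>0$, so the iterates do not converge superlinearly to the only KKT point, $0$.

## 7 Concluding remarks

For $C^2$ data and bounded iterates and penalty parameters, the bounds B2 and the weak Dennis–Moré condition B5 make Algorithm B converge Q-superlinearly. Convergence of the iterates, nondegeneracy, strict complementarity and second-order sufficiency need not be assumed. The algorithm solves one subproblem per iteration, compared with three in [1].

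The result is asymptotic, and the constants obtained from Lemma 2.3 may be very large. We have not determined which practical updates of $H_k$ guarantee B5 when the multipliers do not converge.

## References

1. Li, J.L., Zhang, H.: A superlinearly convergent SSDP algorithm for nonlinear semidefinite programming. J. Inequal. Appl. (2019)
2. Fares, B., Noll, D., Apkarian, P.: Robust control via sequential semidefinite programming. SIAM J. Control Optim. **40**, 1791–1820 (2002)
3. Correa, R., Ramírez, H.: A global algorithm for nonlinear semidefinite programming. SIAM J. Optim. **15**, 303–318 (2004)
4. Kanzow, C., Nagel, C., Kato, H., Fukushima, M.: Successive linearization methods for nonlinear semidefinite programs. Comput. Optim. Appl. **31**, 251–273 (2005)
5. Zhao, Q., Chen, Z.W.: On the superlinear local convergence of a penalty-free method for nonlinear semidefinite programming. J. Comput. Appl. Math. **308**, 1–19 (2016)
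6. Dennis, J.E., Moré, J.J.: A characterization of superlinear convergence and its application to quasi-Newton methods. Math. Comput. **28**, 549–560 (1974)
7. Wang, Y., Zhang, S.W., Zhang, L.W.: A note on convergence analysis of an SQP-type method for nonlinear semidefinite programming. J. Inequal. Appl. **2008**, 218345
8. Mohammadi, A., Mordukhovich, B.S., Sarabi, M.E.: Superlinear convergence of the sequential quadratic method in constrained optimization. J. Optim. Theory Appl. **186**, 731–758 (2020)
9. Yamakawa, Y.: Superlinear and quadratic convergence of a stabilized sequential quadratic semidefinite programming method for nonlinear semidefinite programming problems. arXiv:2210.17169
10. Bao, C., Ding, C., Feng, F., Li, J.: Stratification for nonlinear semidefinite programming. arXiv:2601.08362
11. Feng, F., Ding, C., Li, X.: A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity. arXiv:2402.13814
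12. Boggs, P.T., Tolle, J.W., Wang, P.: On the local convergence of quasi-Newton methods for constrained optimization. SIAM J. Control Optim. **20**, 161–171 (1982)
13. Fernández, D., Izmailov, A.F., Solodov, M.V.: Sharp primal superlinear convergence results for some Newtonian methods for constrained optimization. SIAM J. Optim. **20**, 3312–3334 (2010)
14. Sarabi, M.E.: Primal superlinear convergence of SQP methods in piecewise linear-quadratic composite optimization. arXiv:2007.06187
15. Lee, C.-p., Wright, S.J.: Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470
16. Yomdin, Y.: The geometry of critical and near-critical values of differentiable mappings. Math. Ann. **264**, 495–515 (1983)
17. Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics, vol. 1834. Springer, Berlin (2004)
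18. Diehl, M., Jarre, F., Vogelbusch, C.H.: Loss of superlinear convergence for an SQP-type method with conic constraints. SIAM J. Optim. **16**, 1201–1210 (2006)
19. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
20. Chamberlain, R.M., Powell, M.J.D., Lemaréchal, C., Pedersen, H.C.: The watchdog technique for forcing convergence in algorithms for constrained optimization. Math. Program. Stud. **16**, 1–17 (1982)
21. Grippo, L., Lampariello, F., Lucidi, S.: A class of nonmonotone stabilization methods in unconstrained optimization. Numer. Math. **59**, 779–805 (1991)
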